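\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ead}{\mathcal{E}^{\rm ad}}
\newcommand{\Enon}{\mathcal{E}^{\rm non}}

\title{Minimax threshold estimators\\ for distribution-based fairness metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a relaxed distribution-based fairness metric can be estimated from $m$ scores per group evaluated at $T$ thresholds. For a relaxation with Lipschitz constant $s$, Franks, Miroshnikov and Kotsiopoulos obtained the error $m^{-1/2}+\min\{T^{-1/2},sT^{-1}\}$. We show that the minimax error is of order $m^{-1/2}+\min\{T^{-1},sT^{-2}\}$ when the thresholds are drawn in advance, and of order $m^{-1/2}+\min\{T^{-3/2},s^{1/2}T^{-2}\}$ when they are chosen adaptively. The upper bounds hold for every Lipschitz cost, every Lipschitz relaxation and every distribution of thresholds. For fixed $s$ they go below $T^{-3/2}$, the optimal order for randomized integration of Lipschitz or monotone functions. The lower bounds hold for the Wasserstein bias at every finite sample size. We also find the adaptive minimax rate for the ramp relaxation, and give versions of the estimators that are differentiable almost everywhere in the model parameters.
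\end{abstract}

\textbf{Keywords.} ML fairness, Wasserstein bias, control variates, minimax rates.

\smallskip
\textbf{AMS subject classification.} 65C05, 65D30, 62C20, 49Q22.

\section{Introduction}

A scoring model used in lending is usually built before its decision threshold is fixed. Its fairness is therefore assessed by comparing the acceptance rates of two groups over a whole range of thresholds. This leads to the Wasserstein bias \cite{Jiang,MKFR}, to ROC-based criteria \cite{Vogel}, and to distribution-invariant metrics \cite{Becker}. To estimate such a metric, one evaluates acceptance rates on a sample labeled with the protected attribute, at finitely many thresholds. In this work we ask how many thresholds are needed.

Franks, Miroshnikov and Kotsiopoulos \cite{FMK} base their bias mitigation framework on the metric
\begin{equation}\label{eq:bias}
\B=\int c\big(\Phi_0(t),\Phi_1(t)\big)\,\mu(dt).
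\end{equation}
Here $c$ is a cost, $\mu$ is a distribution of thresholds, and $\Phi_k$ is the score CDF of group $k$, relaxed by replacing the step function with an $s$-Lipschitz function. For $c(a,b)=h(a-b)$ with $h$ Lipschitz, they analyze two estimators that use $m$ scores per group and $T$ thresholds. The Monte Carlo estimator has $L^2$ error $O(m^{-1/2}+T^{-1/2})$ \cite[Theorem 3.1]{FMK}. The grid estimator has error $O(m^{-1/2}+(1+s)/T)$ when $\mu$ has a Lipschitz density on $[0,1]$ \cite[Theorem 3.2]{FMK}. No lower bounds are given there, and we know of no later improvement of these theorems.

Classical quadrature theory offers two ways to do better. The first uses monotonicity. A bounded monotone function can be integrated with error $T^{-1}$ \cite{Kiefer}. Novak \cite{Novak} proved that non-adaptive randomization does not improve this order, and that the optimal order for adaptive randomized methods is $T^{-3/2}$; see also \cite{BBV}. The second way uses Lipschitz continuity, for which the optimal randomized order is again $T^{-3/2}$ \cite{Bakhvalov}. This rate was recently applied to a different fairness criterion in \cite{TLC}. Neither way goes past $T^{-3/2}$, and the integrand of \eqref{eq:bias} is in general no smoother than Lipschitz.

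We pass this barrier by using a third property: $\Phi_k$ is a mixture of translates of one known function. In Table \ref{tab}, each of the last three rows is an upper bound together with a matching lower bound. The upper bounds $T^{-1}$ and $T^{-3/2}$ adapt the methods of \cite{Kiefer,Novak}. The new results are the rates for $T>s$, which is the regime of the experiments in \cite{FMK}, and the lower bounds that hold jointly in $m$, $T$ and $s$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Error beyond $m^{-1/2}$ & Thresholds for error $O(m^{-1/2})$\\
\midrule
Best of \cite[Theorems 3.1, 3.2]{FMK} & $\min\{T^{-1/2},\,sT^{-1}\}$ & $\min\{m,\,sm^{1/2}\}$\\
Non-adaptive (Theorem \ref{thm:non}) & $\min\{T^{-1},\,sT^{-2}\}$ & $\min\{m^{1/2},\,s^{1/2}m^{1/4}\}$\\
Adaptive (Theorem \ref{thm:ad}) & $\min\{T^{-3/2},\,s^{1/2}T^{-2}\}$ & $\min\{m^{1/3},\,s^{1/4}m^{1/4}\}$\\
Adaptive, ramp (Theorem \ref{thm:ramp}) & $\min\{T^{-3/2},\,sT^{-5/2}\}$ & $\min\{m^{1/3},\,s^{2/5}m^{1/5}\}$\\
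\bottomrule
\end{tabular}
\caption{Rates for $s\ge1$, up to constant factors.}\label{tab}
\end{table}

Our estimators add to the Monte Carlo estimator of \cite{FMK} a control variate that is updated after each threshold. Learned control variates are well known \cite{KH,OGC,PS}. Here the variance is bounded by the cumulative loss of an online prediction algorithm. We use the Kaczmarz update \cite{Kaczmarz,CLW} and the exponentiated gradient update \cite{KW}, with weights fitted to the score distributions. The extra factor $T^{-1/2}$ that the mixture structure provides has a counterpart in entropy bounds for convex hulls \cite{BP}.

The lower bounds must cope with finite samples. An empirical CDF is built from integer counts, so its exact value could reveal more than the population value does. We construct integer changes of the counts that preserve every observed value and move the metric. The use of Siegel's lemma for this purpose is borrowed from the work of Gribelyuk, Lin, Woodruff, Yu and Zhou \cite{GLWYZ} on integer sketches.

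\medskip
\noindent{\bf Structure of the paper.} Section \ref{sec:prelim} fixes the notation and defines the class of estimators. Section \ref{sec:est} describes our estimators and states the theorems. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}

Let $X$ be the predictors, $G\in\{0,1\}$ the protected attribute, and $f=f(\cdot;\theta)$ a score with values in $[0,1]$. The law of $f(X)$ given $G=k$ is denoted by $P_k$ and its CDF by $F_k$. The measures $P_0$, $P_1$ and $\mu$ are arbitrary Borel probability measures on $[0,1]$; atoms are allowed. The cost $c:[0,1]^2\to\RR$ is Lipschitz, normalized so that
\begin{equation}\label{eq:lip}
|c(a,b)-c(a',b')|\le|a-a'|+|b-b'|.
\end{equation}
We extend $c$ to $\RR^2$ by projecting each argument onto $[0,1]$. The \emph{Wasserstein bias} is the case where $c(a,b)=|a-b|$ and $\mu$ is uniform. The letter $C$ and the symbols $\gtrsim$, $\asymp$ refer to absolute constants.

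\begin{definition}
For $s\ge1$, let $\cR_s$ be the set of non-decreasing $s$-Lipschitz functions $r$ on $\RR$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The \emph{ramp} of slope $s$ is $r(z)=\min\{1,\max\{0,sz\}\}$.
\end{definition}

For $r\in\cR_s$, let $\kappa$ be a Borel version of $r'$ with $0\le\kappa\le s$. The relaxed CDF, written $F_k^{(s)}$ in \cite{FMK}, is
\begin{equation}\label{eq:relax}
\Phi_k(t):=1-\int r(z-t)\,P_k(dz)=\int_\RR\kappa(z-t)F_k(z)\,dz,
\end{equation}
where the equality follows from Fubini's theorem. It is non-decreasing and $s$-Lipschitz. The quantity to be estimated is $\B=\B(P_0,P_1)$ from \eqref{eq:bias}.

We are given independent i.i.d.\ samples of sizes $m_0$ and $m_1$ from $P_0$ and $P_1$, and set $m=\min\{m_0,m_1\}$. The empirical versions of $P_k,F_k,\Phi_k$ are $\hat P_k,\hat F_k,\hat\Phi_k$. Since $\hat\Phi_k(t)$ has mean $\Phi_k(t)$ and variance at most $1/(4m_k)$, Minkowski's inequality gives
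\begin{equation}\label{eq:sampling}
\big\|\B(\hat P_0,\hat P_1)-\B\big\|_{L^2(\PP)}\le\Big\|\sum_{k=0}^1\int|\hat\Phi_k-\Phi_k|\,d\mu\Big\|_{L^2(\PP)}\le m^{-1/2}.
\end{equation}

\subsection{Threshold estimators}

\begin{definition}\label{def:est}
A \emph{query} at $t\in[0,1]$ returns $\hat\Phi_k(t)$ and $\hat F_k(t)$ for $k=0,1$. A \emph{$T$-threshold estimator} is a measurable procedure that makes at most $T$ queries and outputs a number $\hat\B$. It may use $c,\mu,r,m_0,m_1$ and a random seed independent of the samples, and it has no other access to the samples. It is \emph{non-adaptive} if its thresholds do not depend on the answers. It has \emph{two rounds} if its thresholds form two batches, the first chosen in advance and the second from the answers to the first.
\end{definition}

Both estimators of \cite{FMK} discussed above are non-adaptive in this sense, and they use only the relaxed values. The minimax error is
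\[
\Ead:=\inf_{\hat\B}\ \sup_{P_0,P_1}\big\|\hat\B-\B(P_0,P_1)\big\|_{L^2(\PP)},
\]
where the infimum runs over all $T$-threshold estimators. Restricting it to non-adaptive ones defines $\Enon$. Both quantities depend on $(c,\mu,r,m_0,m_1,T)$.

\section{Bias estimators with optimal rates}\label{sec:est}

\subsection{Sequential control variates}\label{sec:cv}

By \eqref{eq:sampling}, it is enough to approximate $\B(\hat P_0,\hat P_1)$ conditionally on the samples. In this subsection and in Appendix \ref{app:upper} we therefore drop the hats, and treat $P_0,P_1$ as fixed distributions whose CDFs are queried exactly.

\begin{definition}
Fix $n\ge1$ and a finite set of first-round thresholds. A \emph{predictor with budget $R$} is a measurable rule acting on the answers for one distribution, whose relaxed CDF is $\Phi$. From the first round it builds a bounded weight $v:[0,1]\to(0,\infty)$. From the first round and the pairs $(t_i,\Phi(t_i))$, $i<j$, it builds a function $\Psi_j$. It must satisfy
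\begin{equation}\label{eq:budget}
\sum_{j=1}^n\frac{\big(\Phi(t_j)-\Psi_j(t_j)\big)^2}{v(t_j)}\le R
\end{equation}
for every distribution and all $t_1,\dots,t_n\in[0,1]$.
\end{definition}

Run a predictor on both groups to obtain $v_k$ and $\Psi_{k,j}$. Put $g=c(\Phi_0,\Phi_1)$ and $g_j=c(\Psi_{0,j},\Psi_{1,j})$. Draw $t_1,\dots,t_n$ independently from $q\,d\mu$, where $q$ is a positive probability density, and set
\begin{equation}\label{eq:est}
\hat\B:=\frac1n\sum_{j=1}^n\Big(\int g_j\,d\mu+\frac{g(t_j)-g_j(t_j)}{q(t_j)}\Big).
\end{equation}
With $q=1$ and the $g_j$ omitted, this is the Monte Carlo estimator of \cite{FMK}.

\begin{lemma}\label{lem:cv}
The estimator \eqref{eq:est} has mean $\B$. Its standard deviation is at most
\begin{itemize}
\item[$(i)$] $2n^{-1}\sqrt R\,\max_k\sup_t\sqrt{v_k(t)}$ if $q=1$, in which case it is non-adaptive;
\item[$(ii)$] $3n^{-1}\sqrt R\,\max_k\int\sqrt{v_k}\,d\mu$ if $q\propto\sqrt{v_0+v_1}$, in which case it has two rounds.
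\end{itemize}
\end{lemma}

\begin{proof}
Given $t_1,\dots,t_{j-1}$, the $j$-th summand has mean $\int g\,d\mu=\B$. The centered summands are thus orthogonal, and the variance is at most $n^{-2}\,\E\sum_j(g-g_j)^2(t_j)/q^2(t_j)$. By \eqref{eq:lip} and the Cauchy--Schwarz inequality,
\[
(g-g_j)^2\le(v_0+v_1)\sum_{k=0}^1\frac{(\Phi_k-\Psi_{k,j})^2}{v_k}.
\]
By \eqref{eq:budget} the variance is at most $2Rn^{-2}\sup_t\,(v_0+v_1)/q^2$. Both bounds follow.
\end{proof}

The theorems below hold for all $m_0,m_1,T\ge1$ and all $s\ge1$.

\subsection{Non-adaptive estimator}

\begin{theorem}\label{thm:non}
For every $c$, every $\mu$ and every $r\in\cR_s$,
\[
\Enon\le m^{-1/2}+C\min\{T^{-1},\,sT^{-2}\}.
\]
For the Wasserstein bias and the ramp of slope $s$, we have $\Enon\gtrsim m^{-1/2}+\min\{T^{-1},sT^{-2}\}$.
\end{theorem}

\begin{proof}
See Appendices \ref{app:upperproof} and \ref{app:ramp}.
\end{proof}

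This is the better of the two bounds of \cite{FMK} with $T$ replaced by $T^2$, and with no condition on $\mu$.

\subsection{Adaptive estimator}

\begin{theorem}\label{thm:ad}
For every $c$, every $\mu$ and every $r\in\cR_s$,
\[
\Ead\le m^{-1/2}+C\min\{T^{-3/2},\,s^{1/2}T^{-2}\},
\]
and two rounds suffice. Conversely, there is $r\in\cR_s$, depending only on $s$ and $T$, for which the Wasserstein bias has $\Ead\gtrsim m^{-1/2}+\min\{T^{-3/2},s^{1/2}T^{-2}\}$.
\end{theorem}

\begin{proof}
See Appendices \ref{app:upperproof} and \ref{app:rs}.
\end{proof}

Thus no better bound follows from the Lipschitz constant of the relaxation, however many rounds are used. For $T\gg s$ the extremal relaxation has an oscillating derivative, and particular relaxations may allow more. The next theorem settles the case of the ramp, the first example given in \cite{FMK}.

\begin{theorem}\label{thm:ramp}
Let $r$ be the ramp of slope $s$. For every $c$ and every $\mu$,
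\[
\Ead\le m^{-1/2}+C\min\{T^{-3/2},\,sT^{-5/2}\},
\]
and two rounds suffice. For the Wasserstein bias, $\Ead\gtrsim m^{-1/2}+\min\{T^{-3/2},sT^{-5/2}\}$.
\end{theorem}

\begin{proof}
See Appendices \ref{app:upperproof} and \ref{app:ramp}.
\end{proof}

\subsection{Estimators for gradient descent}

For $T>s$ the estimators above read the unrelaxed values $\hat F_k$ in their first round, and these are discontinuous in $\theta$. They can be dispensed with at the price of a factor $\sqrt{\log(2T)}$.

\begin{theorem}\label{thm:relaxed}
For every $c$, every $\mu$ and every $r\in\cR_s$, there are a non-adaptive and a two-round $T$-threshold estimator that use only the relaxed values $\hat\Phi_k$. For all $P_0,P_1$, their $L^2$ errors are at most
\[
m^{-1/2}+C\min\Big\{\frac1T,\frac{s\sqrt{\log(2T)}}{T^2}\Big\}
\quad\text{and}\quad
m^{-1/2}+C\min\Big\{\frac1{T^{3/2}},\frac{\sqrt{s\log(2T)}}{T^2}\Big\},
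\]
respectively. With the thresholds and the density $q$ held fixed, both are Lipschitz functions of the sample scores.
\end{theorem}

\begin{proof}
See Appendix \ref{app:upperproof}.
\end{proof}

If $\theta\mapsto f(x;\theta)$ is locally Lipschitz, these estimators are therefore differentiable for almost every $\theta$, like those of \cite{FMK}. By Theorems \ref{thm:non} and \ref{thm:ad} their rates are optimal up to the logarithm. We do not know whether the logarithm is necessary when only relaxed values are available. It disappears if a smoothed histogram may also be used; see Remark \ref{rem:smooth}.

\begin{remark}
The upper bounds $m^{-1/2}+CT^{-1}$ and $m^{-1/2}+CT^{-3/2}$ remain true for scores and thresholds on all of $\RR$, which is the setting of \cite[Theorem 3.1]{FMK}; see Appendix \ref{app:upperproof}.
\end{remark}

\begin{remark}
The constants do not depend on $\mu$, so the upper bounds extend to the distribution-invariant choice $\mu=P_{f(X)}$ of \cite{Becker}. Replace $\mu$ by the empirical law of $m$ further independent scores. Since the values of $c$ lie in an interval of length $2$, this adds at most $m^{-1/2}$ to the error.
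\end{remark}

\begin{remark}
As in \cite{FMK}, the theorems concern the value of the metric at a fixed $\theta$, not its gradient. The number $T$ counts evaluations on the sample. The integrals $\int g_j\,d\mu$ need no further access to the sample, but they do need arithmetic, and we make no claim about running time.
\end{remark}

\appendix
\section*{Appendix}

\section{Predictors and upper bounds}\label{app:upper}

For a probability measure $\nu$ on $[0,1]$ with quantile function $F_\nu^{[-1]}$, let
\[
\Gamma_\nu:=\{i/n:0\le i\le n\}\cup\{F_\nu^{[-1]}(i/n):0<i<n\}.
\]
This grid has at most $2n$ points. Each open interval between consecutive points has length and $\nu$-measure at most $1/n$. Let $t^-\le t\le t^+$ be the grid points nearest to $t$ on either side, with $t^\pm=t$ on the grid, and write $\Delta H(t)=H(t^+)-H(t^-)$. If $H$ is non-decreasing with values in $[0,1]$, summing its increments gives
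\begin{equation}\label{eq:grid}
\int_0^1\Delta H\,dt\le\frac1n,\qquad\int\Delta H\,d\nu\le\frac1n.
\end{equation}
Below, $P$ is one distribution, $F$ and $\Phi$ are its CDF and relaxed CDF, and $e_j:=\Phi(t_j)-\Psi_j(t_j)$.

\subsection{Static predictors}

\begin{lemma}\label{lem:static}
\begin{itemize}
\item[$(i)$] There is a predictor with at most $2n$ first-round thresholds, using only relaxed values, for which $R=n$ and $\int\sqrt v\,d\mu\le2/n$.
\item[$(ii)$] For the ramp of slope $s$, there is a predictor with at most $4n$ first-round thresholds for which $R=n$ and $\int\sqrt v\,d\mu\le3s/n^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(i)$, query $\Gamma_\mu$ and take $\Psi_j(t)=\Phi(t^-)$ and $\sqrt v=\Delta\Phi+1/n$. Every term of \eqref{eq:budget} is at most $1$, and \eqref{eq:grid} bounds the integral.

For $(ii)$, put $\tilde F(t)=F(t+1/s)=F(\min\{t+1/s,1\})$. By \eqref{eq:relax}, $\Phi'=s(\tilde F-F)$ almost everywhere. With at most $4n$ queries we learn $\Phi$, $F$ and $\tilde F$ on $\Gamma_\mu$. Take
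\[
\Psi_j(t)=\Phi(t^-)+s(t-t^-)\big(\tilde F(t^-)-F(t^-)\big),\qquad
\sqrt v=\frac sn\Big(\Delta F+\Delta\tilde F+\frac1n\Big).
\]
Integrating $\Phi'$ over $[t^-,t]$ gives $|\Phi-\Psi_j|\le\sqrt v$, and we conclude as before.
\end{proof}

\subsection{Weighted Kaczmarz predictor}

\begin{lemma}\label{lem:kacz}
For every $r\in\cR_s$ there is a predictor with at most $2n$ first-round thresholds for which
\[
R=2/n,\qquad\sup v\le3s^2/n,\qquad\int v\,d\mu\le3s/n.
\]
\end{lemma}

\begin{proof}
The function $z\mapsto\int\kappa(z-t)\,\mu(dt)$ is the density of a measure on $[0,1]$ of mass at most $1$. Complete it to a probability measure $\nu$ by an atom at $0$, and query $F$ on $\Gamma_\nu$. Set
\[
p(z):=\Delta F(z)+\frac1n,\qquad u(z):=\frac{F(z)-F(z^-)}{p(z)},\qquad\kappa_t(z):=\kappa(z-t).
\]
The function $p$ is known after the first round, and $0\le u\le1$. We work in the Hilbert space $L^2([0,1],p\,dz)$. By \eqref{eq:grid} and $0\le\kappa\le s$,
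\begin{equation}\label{eq:norms}
\|u\|^2\le\int_0^1p\,dz\le\frac2n,\qquad\|\kappa_t\|^2\le\frac{2s^2}n,\qquad
\int\|\kappa_t\|^2\,\mu(dt)\le s\int p\,d\nu\le\frac{2s}n.
\end{equation}
Since $F=0$ on $(-\infty,0)$ and $F=1$ on $[1,\infty)$, formula \eqref{eq:relax} becomes
\[
\Phi(t)=\Phi^\circ(t)+\langle u,\kappa_t\rangle,\qquad
\Phi^\circ(t):=\int_0^1\kappa(z-t)F(z^-)\,dz+1-r(1-t),
\]
and $\Phi^\circ$ is known. Define $v(t)=\|\kappa_t\|^2+1/n$, $u_1=0$, and
\[
\Psi_j(t):=\Phi^\circ(t)+\langle u_j,\kappa_t\rangle,\qquad u_{j+1}:=u_j+\frac{e_j}{v(t_j)}\,\kappa_{t_j}.
\]
Then $e_j=\langle u-u_j,\kappa_{t_j}\rangle$, so
\[
\|u-u_{j+1}\|^2=\|u-u_j\|^2-\frac{2e_j^2}{v(t_j)}+\frac{e_j^2\|\kappa_{t_j}\|^2}{v(t_j)^2}\le\|u-u_j\|^2-\frac{e_j^2}{v(t_j)}.
\]
Summing over $j$ bounds the left side of \eqref{eq:budget} by $\|u\|^2$. All three claims now follow from \eqref{eq:norms}.
\end{proof}

\begin{remark}\label{rem:smooth}
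The first round serves only to bracket $F$. Write $\Gamma_\nu=\{\tau_0<\dots<\tau_l\}$, and let $\chi_i$ be a smooth function that decreases from $1$ on $(-\infty,\tau_i]$ to $0$ on $[\tau_{i+1},\infty)$. Put $a_i=\int\chi_i\,dP$ for $0\le i<l$, with $a_{-1}=0$ and $a_l=1$. On $[\tau_i,\tau_{i+1})$ we have $a_{i-1}\le F\le a_{i+1}$. Replacing $F(z^-)$ by $a_{i-1}$ and $\Delta F(z)$ by $a_{i+1}-a_{i-1}$ changes only the constants. With these smoothed counts in place of the values of $\hat F_k$, the rate of Theorem \ref{thm:non} is attained by a Lipschitz function of the scores.
\end{remark}

\subsection{Exponentiated gradient predictor}

\begin{lemma}\label{lem:eg}
For every $r\in\cR_s$ there is a predictor with at most $2n$ first-round thresholds, using only relaxed values, for which
\[
R=8\log n+2,\qquad\sup v\le2s^2/n^2,\qquad\int v\,d\mu\le2s/n^2.
\]
\end{lemma}

\begin{proof}
Query $\Phi$ on $\Gamma_\mu$. Put $b=s/n$, $d=\Delta\Phi+1/n$ and $v=bd$. The bounds on $v$ follow from $\Delta\Phi\le s/n$ and \eqref{eq:grid}. The function $w_t(z):=r(z-t^-)-r(z-t)$ takes values in $[0,b]$. It is $s$-Lipschitz, being a difference of two non-decreasing $s$-Lipschitz functions. Also
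\[
\int w_t\,dP=\Phi(t)-\Phi(t^-)\in[0,d(t)].
\]
Let $\pi_1$ be uniform on $\{i/n^2:1\le i\le n^2\}$, and define
\[
\Psi_j(t):=\Phi(t^-)+\min\Big\{\int w_t\,d\pi_j,\ d(t)\Big\},\qquad
\omega_j:=\frac{e_j}{2v(t_j)},\qquad\pi_{j+1}\propto e^{\omega_jw_{t_j}}\pi_j.
\]

Fix $j$, and write $w,d,v,\omega$ for $w_{t_j},d(t_j),v(t_j),\omega_j$. Let $a=\int w\,d\pi_j$ and $\bar a=\min\{a,d\}$. Then $e_j=\int w\,dP-\bar a\in[-d,d]$, so $|\omega b|\le\frac12$. We claim that
\[
\log\int e^{\omega w}\,d\pi_j\le\frac ab(e^{\omega b}-1)\le\frac{\bar a}b(e^{\omega b}-1)\le\omega\bar a+\omega^2v.
\]
The first inequality uses convexity of the exponential and $\log(1+x)\le x$. The second holds because $a>\bar a$ forces $\omega\le0$. The third uses $e^x-1\le x+x^2$ for $|x|\le1$, together with $b\bar a\le v$.

Let $P'$ be the image of $P$ under rounding to the support of $\pi_1$. Then $|\omega\int w\,d(P'-P)|\le|\omega|s/n^2\le1/(2n)$. Hence the Kullback--Leibler divergences satisfy
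\[
D_{KL}(P'\|\pi_j)-D_{KL}(P'\|\pi_{j+1})=\omega\!\int w\,dP'-\log\!\int e^{\omega w}d\pi_j
\ge\omega e_j-\omega^2v-\frac1{2n}=\frac{e_j^2}{4v}-\frac1{2n}.
\]
Sum over $j$ and use $D_{KL}(P'\|\pi_1)\le2\log n$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{thm:non}--\ref{thm:relaxed}}\label{app:upperproof}

For $T<5$ the constant estimator $c(0,0)$ has error at most $2$, which is enough. Otherwise let $n=\lfloor T/5\rfloor\asymp T$. Each rule below then makes at most $T$ queries.

On the grid $\Gamma_\mu$, the deterministic rule $\int c(\Phi_0(t^-),\Phi_1(t^-))\,\mu(dt)$ has error at most $2/n$, by \eqref{eq:lip} and \eqref{eq:grid}. For the estimator \eqref{eq:est}, Lemma \ref{lem:cv} and the inequality $\int\sqrt v\,d\mu\le(\int v\,d\mu)^{1/2}$ give the following errors, up to absolute constants.
\begin{center}
\begin{tabular}{lll}
\toprule
Predictor & Non-adaptive & Two rounds\\
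\midrule
Lemma \ref{lem:static}$(i)$ & & $n^{-3/2}$\\
Lemma \ref{lem:static}$(ii)$ & & $sn^{-5/2}$\\
Lemma \ref{lem:kacz} & $sn^{-2}$ & $\sqrt s\,n^{-2}$\\
Lemma \ref{lem:eg} & $s\sqrt{\log(2n)}\,n^{-2}$ & $\sqrt{s\log(2n)}\,n^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
These bounds hold for all pairs of distributions, in particular for the empirical ones. In each theorem we choose the permitted rule with the smallest bound and add \eqref{eq:sampling}.

Theorem \ref{thm:relaxed} uses only the deterministic rule and Lemmas \ref{lem:static}$(i)$ and \ref{lem:eg}. Every relaxed value is Lipschitz in the scores. In Lemma \ref{lem:eg} we have $v\ge s/n^2$, and the derivative of $\int w_t\,d\pi_j$ with respect to $\omega_i$, $i<j$, is a covariance bounded by $b^2$. By induction on $j$, the functions $\Psi_j(t)$ and $\omega_j$ are Lipschitz in the scores, uniformly in $t$. So is \eqref{eq:est}.

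Finally, the deterministic rule and Lemma \ref{lem:static}$(i)$ use only the second inequality in \eqref{eq:grid}. On $\RR$ it holds for the grid formed by the quantiles of $\mu$ and the points $\pm\infty$, at which $\Phi$ is known. \qed

\section{Lower bounds}\label{app:lower}

In this appendix $\B$ is the Wasserstein bias. Thus $\B=\|B\|$, where $B=\Phi_0-\Phi_1$ and $\|\cdot\|$ is the norm of $L^1[0,1]$. We put $\hat B=\hat\Phi_0-\hat\Phi_1$, and write $|\cdot|_p$ for the $\ell^p$ norm on $\RR^N$.

\subsection{Integer vectors that evade the queries}

We use Siegel's lemma \cite[Lemma 2.9.1]{BG} in the following form. A system of $\ell\ge1$ homogeneous linear equations in $d>\ell$ unknowns, with coefficients in $\{0,\pm1\}$, has a nonzero integer solution whose entries are at most $d^{\ell/(d-\ell)}$ in absolute value.

\begin{lemma}\label{lem:lattice}
There is an absolute constant $\eta\in(0,\frac13)$ with the following property. Let $\A\subseteq\{0,\pm1\}^N$ have at most $5N$ elements, and let $\lambda\ge256N^{3/2}$. Let $y$ be uniform on $\{\pm1\}^N$. With probability greater than $63/64$, every $S\subseteq\A$ with $|S|\le\eta N$ admits $V_S\in\ZZ^N$ such that
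\[
V_S\perp S,\qquad|V_S|_\infty\le4\lambda,\qquad|V_S-\lambda y|_2\le\lambda\sqrt N/256.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,\frac13)$ with $\eta\log(625e/\eta)\le2^{-22}$. If $\eta N<1$, then $S$ is empty and we round $\lambda y$ to an integer vector. Assume $\eta N\ge1$.

Let $W_S$ be the span of the integer vectors that are orthogonal to $S$ and have sup norm at most $\sqrt N$. Then $W_\emptyset=\RR^N$. If $S\ne\emptyset$, Siegel's lemma shows that any $3|S|$ coordinates support a nonzero vector of $W_S$. So no $3|S|$ coordinate vectors are independent modulo $W_S$, and $\dim W_S^\perp\le3\eta N$.

Put $\varrho=\sqrt N/1024$. Following Montgomery-Smith \cite{MS}, consider the norm
\[
|u|_*:=\min\{|u'|_1+\varrho|u''|_2:\ u=u'+u''\}.
\]
Its dual norm is $\max\{|a|_\infty,|a|_2/\varrho\}$. Since $\langle y,u'\rangle\le|u'|_1$, Hoeffding's inequality gives $\PP(\langle y,u\rangle>|u|_*)\le e^{-\varrho^2/2}$. For each $S$, take a $\frac12$-net of the unit sphere of $(W_S^\perp,|\cdot|_*)$ with at most $5^{3\eta N}$ points. There are at most $(5e/\eta)^{\eta N}$ sets $S$. Thus $\langle y,u\rangle\le1$ on all the nets, except with probability at most
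\[
(625e/\eta)^{\eta N}e^{-N/2^{21}}\le e^{-N/2^{22}}\le\eta/(625e)<1/64.
\]

On this event, $\langle y,u\rangle\le2|u|_*$ for all $u\in W_S^\perp$. The Hahn--Banach theorem yields $a\in\RR^N$ with $|a|_\infty\le2$, $|a|_2\le\sqrt N/512$ and $y-a\in W_S$. Expand $\lambda(y-a)$ in a basis of $W_S$ made of integer vectors of sup norm at most $\sqrt N$, and round the coefficients to integers. The result $V_S$ differs from $\lambda(y-a)$ by at most $N^{3/2}/2\le\lambda/512$ in each coordinate. It therefore has the required properties.
\end{proof}

\subsection{A prior on the score distributions}

Fix $N\ge1$, $\delta>0$ and points $z_j=z_0+j\delta$ with $[z_0,z_{2N}]\subseteq[0,1]$. For $y=(y_0,\dots,y_{N-1})$, set
\[
\psi_y:=\sum_iy_i\big(\mathbf 1_{[z_{2i},z_{2i+1})}-\mathbf 1_{[z_{2i+1},z_{2i+2})}\big),\qquad
Ky(t):=\int\kappa(z-t)\psi_y(z)\,dz.
\]
A vector $p\in[0,1]^N$ defines a random score as follows. Choose a label $i$ uniformly. With probability $1-p_i$ the score is $z_{2i+1}$. Otherwise it is \emph{displaced} to $z_{2i}$ or $z_{2i+2}$ by a fair coin. The CDF of this score is $\psi_p/(2N)$ plus a function that does not depend on $p$.

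Let $\gamma=2^{-12}$, and let $\xi_0,\dots,\xi_{N-1}$ be independent with density $30x^2(1-x)^2$ on $[0,1]$. The law $P_0$ is given by $p_i=(1-\gamma)/2+\gamma\xi_i$. The law $P_1$ is given by $p_i=(1-y_i)/2$, for a fixed $y\in\{\pm1\}^N$ chosen later. By \eqref{eq:relax},
\begin{equation}\label{eq:B}
B=\frac1{4N}K\big(y+\gamma(2\xi-1)\big).
\end{equation}

We generate the sample from $P_0$ by declaring each observation \emph{active} with probability $\gamma$. An observation with label $i$ is displaced with probability $\xi_i$ if it is active, and with probability $\frac12$ if it is not. Let $M_i$ count the active observations with label $i$, and let $Y_i$ count the displaced ones among them. Let $D_i$ be the number of these displaced to the left minus the number displaced to the right.

Let $\cS$ consist of the seed, the sample from $P_1$, the labels and activity flags of the sample from $P_0$, and its inactive scores. Together, $\cS$ and $(Y,D)$ determine both empirical distributions. Integrating out $\xi$ shows that the conditional law of $(Y,D)$ given $\cS$ is
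\begin{equation}\label{eq:pi}
\pi(x,d)\propto\prod_i(x_i+1)(x_i+2)(M_i-x_i+1)(M_i-x_i+2)\,w(x_i,d_i),\qquad
w(x,d):=2^{-x}\binom{x}{(x+d)/2}.
\end{equation}
It is supported on the integer vectors with $|d_i|\le x_i\le M_i$ and $x_i+d_i$ even.

\begin{lemma}\label{lem:shift}
Suppose $\lambda:=\gamma^2m_0N^{-3/2}\ge256N^{3/2}$. With probability at least $0.99$,
\begin{equation}\label{eq:shift}
\max_\pm\pi(Y\pm2V,D)\ge\tfrac12\pi(Y,D)\quad\text{for all }V\in\ZZ^N\text{ with }|V|_\infty\le4\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Put $U=4\lambda$ and $\bar M=\gamma m_0/N$, so that $NU^2=16\gamma^2\bar M^2$ and $\bar M\ge2^{20}N^2$. Let
\[
\Sigma:=\sum_i\Big(\frac{U^2}{(Y_i+1)^2}+\frac{U^2}{(M_i-Y_i+1)^2}+\frac{U^2D_i^2}{(Y_i+1)^3}+\frac{D_i^2}{(Y_i+1)^2}\Big).
\]
A binomial variable $Z$ satisfies $\E(Z+1)^{-2}\le2\,\E[(Z+1)^{-1}(Z+2)^{-1}]\le2(\E Z)^{-2}$. Given $\xi_i$, the variables $Y_i$ and $M_i-Y_i$ are binomial with means $\bar M\xi_i$ and $\bar M(1-\xi_i)$. Since $\E\xi_i^{-2}=\E(1-\xi_i)^{-2}=10$, both $\E(Y_i+1)^{-2}$ and $\E(M_i-Y_i+1)^{-2}$ are at most $20/\bar M^2$. Moreover $\E[D_i^2\mid Y_i]=Y_i$. Therefore
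\[
\E\Sigma\le60NU^2/\bar M^2+5N/\bar M\le960\gamma^2+5\cdot2^{-20}<10^{-4},
\]
and $\Sigma\le0.01$ with probability at least $0.99$. We prove \eqref{eq:shift} on this event.

Fix $i$, and write $x=Y_i$, $d=D_i$, $M=M_i$ and $u=|V_i|\le U$. From $\Sigma\le0.01$ and $U\ge1$ we get
\[
x\ge0.9(x+1)\ge9U,\qquad M-x\ge9U,\qquad|d|\le x/9.
\]
So both $(x\pm2u,d)$ lie in the support, and $x-2u\ge0.7(x+1)$. For each factor $\phi$ in \eqref{eq:pi} we bound the ratio $\phi(x+2u)\phi(x-2u)/\phi(x)^2$ from below. A linear factor gives $1-4u^2/\phi(x)^2$. The four linear factors together give at least
\[
1-8u^2\big((x+1)^{-2}+(M-x+1)^{-2}\big).
\]
For the factor $w$, use $w(a,d)/w(a-2,d)=(1-1/a)/(1-d^2/a^2)$. With $a_l=x+2l$ and $a_l'=a_l-2u$, and since $1-1/a$ increases in $a$,
\[
\frac{w(x+2u,d)\,w(x-2u,d)}{w(x,d)^2}\ge\prod_{l=1}^u\frac{1-d^2/a_l'^2}{1-d^2/a_l^2}
\ge\prod_{l=1}^u\Big(1-\frac{81}{80}\cdot\frac{4ud^2}{a_l'^3}\Big)\ge1-\frac{12u^2d^2}{(x+1)^3}.
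\]
Multiplying over $i$ gives $\pi(Y+2V,D)\,\pi(Y-2V,D)\ge(1-12\Sigma)\,\pi(Y,D)^2\ge\frac14\pi(Y,D)^2$.
\end{proof}

\subsection{A general lower bound}

\begin{proposition}\label{prop:lower}
Suppose that $r,N,\delta,z_0$, a number $\alpha\in(0,1]$ and a Borel set $J\subseteq[0,1]$ satisfy the following.
\begin{itemize}
\item[(H1)] $\|Ky\|\le8\alpha|y|_2/\sqrt N$ for all $y\in\RR^N$, and $\E\|Ky\|\ge\alpha/4$ for $y$ uniform on $\{\pm1\}^N$.
\item[(H2)] There are a set $\A\subseteq\{0,\pm1\}^N$ with $|\A|\le5N$ and a Borel map $t\mapsto S_t\subseteq\A$ on $[0,1]$, with $|S_t|\le3$ and $S_t=\emptyset$ for $t\notin J$, such that $y\perp S_t$ implies $\psi_y(t)=Ky(t)=0$.
\item[(H3)] $a_r:=\int_0^1\big(r(1-t)-r(-t)\big)\,dt\ge\frac12$.
\end{itemize}
Consider a threshold estimator whose expected number of queries in $J$ is at most $\eta N/12$ for all $P_0,P_1$. Then
\[
\sup_{P_0,P_1}\|\hat\B-\B\|_{L^2(\PP)}\gtrsim m^{-1/2}+\alpha N^{-3/2}.
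\]
\end{proposition}

\begin{proof}
\emph{The sampling term.} Let the group with sample size $m$ have mass $p$ at $0$ and mass $1-p$ at $1$, and let the other group be concentrated at $1$. Then $\B=pa_r$. Compare $p=\frac12+\frac14m^{-1/2}$ with $p=\frac12$. The two laws of the sample have Kullback--Leibler divergence at most $\frac14$, hence total variation distance below $\frac12$. Under one of them the error is at least $a_r/(8\sqrt m)$ with probability at least $\frac14$. This gives the lower bound $m^{-1/2}/32$.

Put $\epsilon=2^{-33}\alpha N^{-3/2}$. It remains to prove the lower bound $\epsilon$ when $m^{-1/2}\le\epsilon$. In that case $m_0\ge2^{66}N^3$, so $\lambda=\gamma^2m_0N^{-3/2}\ge256N^{3/2}$.

\emph{Choice of $y$.} By (H1), a random sign vector has $\|Ky\|\le8\alpha$ always, and so $\|Ky\|\ge\alpha/8$ with probability at least $1/64$. Fix such a $y$ for which the conclusion of Lemma \ref{lem:lattice} also holds, and fix the vectors $V_S$. Draw $P_0,P_1$ from the prior above. Put $B_*=Ky/(4N)$ and $\beta=\alpha/(4N)$. By \eqref{eq:B}, (H1) and \eqref{eq:sampling},
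\[
\|B_*\|\ge\beta/8,\qquad\E\|\hat B-B_*\|\le8\gamma\beta+m^{-1/2}\le\beta/256.
\]
Call an outcome $(\cS,Y,D)$ \emph{regular} if the estimator makes at most $\eta N/3$ queries in $J$, if $\|\hat B-B_*\|\le\beta/32$, and if \eqref{eq:shift} holds. By Markov's inequality and Lemma \ref{lem:shift},
\[
\PP(\text{regular})\ge1-\tfrac14-\tfrac18-\tfrac1{100}>\tfrac12.
\]

\emph{The partner of an outcome.} Fix $\cS$ and a regular $(Y,D)$. Let $S$ be the union of the sets $S_t$ over the queried thresholds. Then $|S|\le\eta N$. Put $V=V_S$, and define the \emph{partner} of $(Y,D)$ to be $(Y\pm2V,D)$, with a sign attaining the maximum in \eqref{eq:shift}.

Passing to the partner changes $\hat F_0$ by $\pm\psi_V/m_0$ and $\hat\Phi_0$ by $\pm KV/m_0$. By (H2), both changes vanish at every queried threshold. By induction on the queries, the estimator run on the partner chooses the same thresholds, receives the same answers and gives the same output. In particular the partner determines $S$, and hence $V$. So each outcome is the partner of at most two regular outcomes.

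\emph{The partner has a different bias.} Its function $\hat B$ is $\hat B'=\hat B\pm\tau H$, where $H=KV/(4N\lambda)$ and $\tau=4N\lambda/m_0=4\gamma^2/\sqrt N<1$. By (H1) and Lemma \ref{lem:lattice}, $\|H-B_*\|\le\beta/32$. Thus $\|H-\hat B\|\le2\beta/32$, while $\|\hat B\|\ge3\beta/32$. Writing $\hat B'=(1\pm\tau)\hat B\pm\tau(H-\hat B)$, we obtain
\[
\big|\,\|\hat B'\|-\|\hat B\|\,\big|\ge\tau\big(\|\hat B\|-\|H-\hat B\|\big)\ge\tau\beta/32=16\epsilon.
\]

\emph{Conclusion.} Call an outcome \emph{bad} if the output differs from its value of $\|\hat B\|$ by at least $8\epsilon$. A regular outcome that is not bad has a bad partner, whose conditional probability is at least half its own. As the partner map is at most two-to-one, $\PP(\text{regular, not bad}\mid\cS)\le4\,\PP(\text{bad}\mid\cS)$. Hence $\PP(\text{bad})\ge\frac15\PP(\text{regular})\ge\frac1{10}$. By \eqref{eq:sampling}, the $L^2$ error for $\B$ under the prior is at least $8\epsilon/\sqrt{10}-m^{-1/2}\ge\epsilon$. The worst-case error is no smaller.
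\end{proof}

From now on, $N_*$ is the least power of two with $N_*\ge24T/\eta$. Thus $N_*\asymp T$.

\subsection{Proof of the lower bounds in Theorems \ref{thm:non} and \ref{thm:ramp}}\label{app:ramp}

Let $r$ be the ramp of slope $s$, which satisfies (H3). We verify (H1) and (H2) for arbitrary $N,\delta,z_0$, with
\[
\alpha=N\delta\min\{1,s\delta\}.
\]
Let $\mathbf e_i$ be the coordinate vectors and $I_i=[z_{2i},z_{2i+2})$. The primitive $\Lambda_i$ of $\psi_{\mathbf e_i}$ is the tent of height $\delta$ over $I_i$, and
\[
K\mathbf e_i(t)=s\big(\Lambda_i(t+1/s)-\Lambda_i(t)\big).
\]
So (H2) holds with $S_t=\{\mathbf e_i:t\in I_i\text{ or }t+1/s\in I_i\}$ and $J=\{t:S_t\ne\emptyset\}$.

Next, $\|K\mathbf e_i\|\le\min\{\int|\psi_{\mathbf e_i}|,\,2s\int\Lambda_i\}=2\alpha/N$. With $|y|_1\le\sqrt N|y|_2$, this gives the first part of (H1). For $t=z_{2i+2}-u$ with $0<u\le\delta$,
\[
|K\mathbf e_i(t)|=\min\{1,su\}\ge(u/\delta)\min\{1,s\delta\}.
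\]
For random signs, Jensen's inequality gives $\E|Ky(t)|\ge|K\mathbf e_i(t)|$. Integrating over these $N$ disjoint intervals yields $\E\|Ky\|\ge\alpha/2$.

For Theorem \ref{thm:ramp}, take $N=N_*$, $\delta=1/(2N_*)$ and $z_0=0$. Since $T\le\eta N/12$, Proposition \ref{prop:lower} applies to every $T$-threshold estimator, and $\alpha N^{-3/2}\asymp\min\{T^{-3/2},sT^{-5/2}\}$.

For Theorem \ref{thm:non}, fix a non-adaptive estimator. The law of its thresholds does not depend on $P_0,P_1$. Hence, among the $N_*$ intervals $[l/N_*,(l+1)/N_*)$, there is one, $I$, for which the expected number of thresholds $t$ with $t\in I$ or $t+1/s\in I$ is at most $2T/N_*\le\eta/12$. Apply Proposition \ref{prop:lower} with $N=1$, $\delta=1/(2N_*)$ and $I_0=I$. Here $\alpha\asymp\min\{T^{-1},sT^{-2}\}$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:ad}}\label{app:rs}

Suppose first that $s\ge4$. Take $N=N_*$, $\delta=1/(4N)$, $z_0=\frac12$ and $J=[0,1]$. The points $z_j$ with $|j|\le2N$ then subdivide $[0,1]$. Let $L\in\{1,2,4,\dots\}$ be least with $L\ge4N/s$. Then $L\le N$ and $L\le\max\{1,8N/s\}$.

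Since $L$ is a power of two, the Rudin--Shapiro construction \cite{Rudin} provides signs $\sigma_0,\dots,\sigma_{L-1}$ with
\[
\Big|\sum_{l=0}^{L-1}\sigma_l\zeta^l\Big|\le\sqrt{2L}\qquad\text{for all }|\zeta|=1.
\]
Put $a_{2l}=(1+\sigma_l)/2$ and $a_{2l+1}=(1-\sigma_l)/2$ for $0\le l<L$, and $a_l=0$ for all other indices. Define the relaxation by
\[
\kappa=\frac{a_l}{L\delta}\quad\text{on }[l\delta,(l+1)\delta).
\]
This is a probability density, bounded by $4N/L\le s$ and supported in $[0,\frac12]$. So $r\in\cR_s$, and (H3) holds.

The function $Ky$ is a convolution of two step functions. It is continuous, affine between consecutive points $z_j$, and zero at $z_{\pm2N}$. With $b_l:=a_l-a_{l+1}\in\{0,\pm1\}$,
\[
Ky(z_j)=\frac1L\sum_{i=0}^{N-1}b_{2i-j}\,y_i.
\]
Let $\A$ consist of the $N$ coordinate vectors and the vectors $(b_{2i-j})_i$ with $|j|<2N$. The value $\psi_y(t)$ involves at most one coordinate, and $Ky(t)$ involves at most two of the values $Ky(z_j)$. This proves (H2).

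We verify (H1) with $\alpha=N\delta/\sqrt L=1/(4\sqrt L)$. On the unit circle,
\[
\sum_la_l\zeta^l=\frac12\sum_{l=0}^{2L-1}\zeta^l+\frac{1-\zeta}2\sum_{l=0}^{L-1}\sigma_l\zeta^{2l},
\qquad\text{so}\qquad
\Big|\sum_lb_l\zeta^l\Big|=|1-\zeta|\Big|\sum_la_l\zeta^l\Big|\le1+2\sqrt{2L}\le4\sqrt L.
\]
Parseval's identity gives $\sum_j|Ky(z_j)|^2\le16|y|_2^2/L$. An affine function with end values $u,u'$ on an interval of length $\delta$ has $L^1$ norm between $\delta(|u|+|u'|)/4$ and $\delta(|u|+|u'|)/2$. Hence
\[
\frac\delta2\sum_j|Ky(z_j)|\le\|Ky\|\le\delta\sum_j|Ky(z_j)|\le\delta\sqrt{4N}\,\frac{4|y|_2}{\sqrt L}=\frac{8\alpha|y|_2}{\sqrt N}.
\]
Now let $y$ be a random sign vector. We have $b_{2l}=\sigma_l$ for $0\le l<L$, and $b_{2l}=0$ otherwise. So $L\cdot Ky(z_{2l})$ is a sum of $d_l\le L$ independent signs, where $\sum_ld_l=NL$. Such a sum has second moment $d_l$ and fourth moment at most $3d_l^2$. By H\"older's inequality, its mean absolute value is at least $\sqrt{d_l/3}\ge d_l/\sqrt{3L}$. Therefore
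\[
\E\|Ky\|\ge\frac\delta{2L}\cdot\frac{NL}{\sqrt{3L}}=\frac\alpha{2\sqrt3}\ge\frac\alpha4.
\]
Since $T\le\eta N/12$, Proposition \ref{prop:lower} applies to every $T$-threshold estimator. It gives the claim, because
\[
\alpha N^{-3/2}=\tfrac14L^{-1/2}N^{-3/2}\gtrsim\min\{T^{-3/2},\,s^{1/2}T^{-2}\}.
\]

If $1\le s<4$, take the density $\kappa$ built for $s=4$ and replace it by $\frac14\kappa+\frac34\mathbf 1_{[2,3]}$, which is bounded by $1$. By \eqref{eq:relax}, this replaces every relaxed CDF $\Phi$ on $[0,1]$ by $\frac14\Phi+\frac34$. The queries carry the same information as before, and $\B$ is divided by $4$. So the lower bound persists. \qed

\end{document}
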